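\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Sharp Subsampling Threshold for Recovering the Fast Dynamics behind Wiener and Hermite Homogenization Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slow variable is obtained by integrating an unknown function $G$ of a hidden fractional Ornstein--Uhlenbeck process with time scale $\eps$, and is observed on $[0,1]$ with step $\delta\ge\eps$. Subsampling, that is $\delta/\eps\to\infty$, is used to make such data resemble the homogenized limit. We determine exactly when the data still reveal the slow/fast system itself. For Hurst parameter $H\ne1/2$, an estimator that is consistent for every nonzero centred square-integrable $G$, up to an orthogonal change of the fast variables, exists if and only if $\log\delta/\log\eps\to1$.

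Given only an upper bound of size $\delta^{-o(1)}$ for $\delta/\eps$, we estimate $G$, $H$, $\eps$, the Hermite rank and the number of fast variables on which $G$ depends, and we decide between the Wiener, borderline and Hermite regimes. Consistency is pointwise in the parameters and survives a bounded drift. If instead $\delta=\eps^\beta$ with $0<\beta<1$, every estimator fails at almost every $G$ in a finite-dimensional space of polynomials in one variable, even when all other parameters are known. For $H=1/2$ we give two inequivalent functions of sixteen fast variables whose slow processes have the same law.
\end{abstract}
\tableofcontents

\section{Introduction}
This article asks how much of the slow/fast system
\begin{equation}\label{system}
\begin{cases}
dX^\eps_t=\alpha(\eps,H^*(m))\,G(Y^\eps_t)\,dt,\\
dY^\eps_t=-\eps^{-1}Y^\eps_t\,dt+\sigma\eps^{-H}dB^H_t
\end{cases}
\end{equation}
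can be learned from the observations $X^\eps_0=0,X^\eps_\delta,\dots,X^\eps_{N\delta}$, where $\delta=1/N\ge\eps$. Here $B^H$ consists of $d$ independent fractional Brownian motions with the same Hurst parameter $H\in(0,1)$. The process $Y^\eps$ is stationary and $\sigma^2=2/\Gamma(2H+1)$, so that $Y^\eps_t$ has the standard Gaussian law $\gamma_d$. The function $G\in L^2(\gamma_d)$ is always centred and nonzero, and $m$ is its Hermite rank. We put $H^*(m)=1+m(H-1)$ and
\[
\alpha(\eps,H^*)=\begin{cases}\eps^{H^*-1},&H^*>1/2\quad\text{(Hermite regime)},\\
(\eps|\log\eps|)^{-1/2},&H^*=1/2\quad\text{(borderline regime)},\\
\eps^{-1/2},&H^*<1/2\quad\text{(Wiener regime)}.\end{cases}
\]
For $d=1$ and suitable $G$, the slow variable converges as $\eps\to0$ to a multiple of a Hermite process of order $m$ in the first regime, and of a Wiener process in the other two \cite{GL}.

Inference for multiscale systems has concentrated on the parameters of the limit. Pavliotis and Stuart \cite{PS} showed for diffusions that estimators designed for the limit become consistent after subsampling. For \eqref{system} with $d=1$, Alonso-Martin \cite{AM} proves that the renormalized quadratic variation is asymptotically unbiased for the effective diffusivity when $\delta/\eps\to\infty$ and $H^*(m)\neq1/2$, and that it is consistent when $G$ is a multiple of a Hermite polynomial. See also \cite{ABP,survey}. Two questions are set aside in \cite{AM}. One is the estimation of $m$, which appears to need access to $Y^\eps$ or to $G$. The other is the diagnosis of the borderline regime, which is described there as possibly impossible. Related work includes an estimator of $\eps$ in a Markovian model \cite{P}, a test of $m=1$ against $m>1$ for subordinated time series \cite{BMG}, and an account of the instability of the rank \cite{BT}.

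We show that both questions can be answered, and that the \emph{whole system} can be recovered, from data with $\delta/\eps\to\infty$, provided that this ratio grows more slowly than every power of $N$. The law of $Y^\eps$ is invariant under orthogonal maps, so the appropriate loss for $G$ is the pseudometric
\[
\dist(G,G')=\inf\{\|G\circ O-G'\|_{L^2(\gamma_n)}:\ n\ge d\vee d',\ O\in O(n)\},
\]
where both functions are extended by dummy variables. The infimum is attained with $n=d+d'$. Our main result (Corollary \ref{sharp}) is that, for $H\ne1/2$,
\begin{equation}\label{threshold}
\text{some estimator is consistent for every }G
\quad\Longleftrightarrow\quad\frac{\log\delta}{\log\eps}\to1 .
\end{equation}
The estimator in Theorem \ref{main} needs only a bound $\delta/\eps\le\Lambda_N=N^{o(1)}$. It also recovers $H$, $\eps$, $m$, the regime, and the number of fast variables on which $G$ depends. No smoothness or monotonicity of $G$ is assumed. The consistency is pointwise in $(H,G)$. We give no rate for the estimation of $G$, and the estimator is not designed for computation.

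The converse, Theorem \ref{lower}, covers every rule $\delta=\eps^\beta$ with $0<\beta<1$. It holds already for polynomials of bounded degree in one variable, with all other parameters known. It concerns the whole function $G$, and does not rule out the estimation of individual features such as the diffusivity. Proposition \ref{markov} shows that the condition $H\ne1/2$ cannot be removed when $d$ is arbitrary.

The positive result uses moments of increments taken at many distant times, as in scenery reconstruction \cite{ML}. These moments have expansions in negative powers of the lags. The Hermite coefficients of $G$ and the corrections to the fast covariance can contribute to the same power. We separate them by using that the first contribution is a \emph{convergent} series, whereas the expansion of the fractional Ornstein--Uhlenbeck covariance \emph{diverges}. For the converse we show that, to any fixed polynomial accuracy in $\eps/\delta$, the law of the entire sample responds to a perturbation of $G$ through boundedly many linear forms. We then move $G$ along a vector field that annihilates these forms.

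\subsection{Organization of the article and Notation}
Section \ref{sec:prelim} collects the Gaussian tools. Section \ref{sec:fail} contains the two negative results. Section \ref{sec:ident} identifies the system from the expansions of its moments, and Section \ref{sec:cons} turns this into an estimator. Section \ref{sec:app} adds a drift. Three lemmas are proved in the appendices.

Throughout, $L=\delta/\eps\ge1$ and $a=2-2H\in(0,2)$. The parameter $\eps$ depends on $N$. We write $\|\cdot\|$ for the norm of $L^2(\gamma_d)$ and $\|\cdot\|_p$ for that of $L^p(\Omega)$. A power series is \emph{convergent} if it converges near the origin. The letter $K$ denotes a constant that may change from line to line.

\section{Preliminaries}\label{sec:prelim}
\subsection{Analysis on the Wiener space}
Let $H_q(y)=(-1)^qe^{|y|^2/2}\nabla^qe^{-|y|^2/2}$. A centred $F\in L^2(\gamma_d)$ is determined by its symmetric Hermite tensors $T_q=\int FH_q\,d\gamma_d$, and $\|F\|^2=\sum_{q\ge1}|T_q|^2/q!$. We write $\Pi_j$ for the projection onto the chaoses of order at most $j$.

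The linear map $\mathsf D_F:v\mapsto(T_q\cdot v/\sqrt{q!})_{q\ge1}$, where $v\in\R^d$ is contracted into one slot, vanishes exactly on the directions on which $F$ does not depend. Its rank $d(F)$ is the number of variables on which $F$ depends. Its Hilbert--Schmidt norm is $\|F\|$. Hence the singular values of $\mathsf D_F$ are $1$-Lipschitz for $\dist$, as are the norms of the chaos components of $F$.

We use the following known facts.
\begin{itemize}
\item[(G1)] The maximal correlation between square-integrable functionals of two jointly Gaussian families equals the maximal correlation between their linear spans \cite[Chapter 10]{J}.
\item[(G2)] Let $\xi$ be a centred Gaussian vector, let $\mathcal G$ be generated by variables jointly Gaussian with $\xi$, and put $\bar\xi=\E[\xi\mid\mathcal G]$. For a polynomial $Q$,
\[
\E[Q(\xi)\mid\mathcal G]=\sum_\beta\frac{\E[\partial^\beta Q(\xi)]}{\beta!}\,{:}\bar\xi^{\beta}{:}\,.
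\]
The Wick product is multilinear and $\|{:}\xi_1\cdots\xi_n{:}\|_2\le\sqrt{n!}\prod_i\|\xi_i\|_2$ \cite[Chapters 3 and 4]{J}.
\item[(G3)] If $\xi_1,\dots,\xi_k$ are jointly Gaussian, each has law $\gamma_d$, and their joint covariance is at most $p\,\mathrm{Id}$, then $\E\prod_i|f_i(\xi_i)|\le\prod_i\|f_i\|_{L^p(\gamma_d)}$ \cite[Theorem 1]{CDP}.
\end{itemize}
Suppose in (G3) that $\Cov(\xi_i,\xi_j)=r_{ij}\mathrm{Id}$ with $|r_{ij}|\le1/(3k)$ for $i\ne j$. Taking $p=4/3$ and $f_i=|F_i|^{3/2}$ gives
\begin{equation}\label{holder}
\Big\|\prod_iF_i(\xi_i)\Big\|_{3/2}\le\prod_i\|F_i\|.
\end{equation}
Under the same assumption the diagram formula reads
\begin{equation}\label{diagram}
\E\prod_{i=1}^kF(\xi_i)=\Phi^F_k(r):=\sum_\nu I_\nu(F)\prod_{i<j}\frac{r_{ij}^{\nu_{ij}}}{\nu_{ij}!}.
\end{equation}
The sum is over loopless multigraphs on $\{1,\dots,k\}$, with edge multiplicities $\nu_{ij}$. The number $I_\nu(F)$ is obtained by placing $T_q$ at each vertex of degree $q$ and contracting along the edges. If the degrees are $q_i$, Cauchy--Schwarz gives $|I_\nu(F)|\le\|F\|^k\prod_i\sqrt{q_i!}$. Since $q_i!\le k^{q_i}\prod_j\nu_{ij}!$,
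\begin{equation}\label{coeff}
\text{the coefficient of $r^\nu$ in $\Phi_k^F$ has modulus at most }\|F\|^kk^{|\nu|},
\end{equation}
where $|\nu|$ is the number of edges. Thus $\Phi^F_k$ is convergent. The bounds \eqref{holder} and \eqref{coeff} also extend \eqref{diagram} from polynomials to all centred $F\in L^2(\gamma_d)$.

\subsection{Fast component: covariance and prediction}
Let $Y_s=Y^\eps_{\eps s}$, whose law does not depend on $\eps$. Each component has spectral density $f(\omega)=\pi^{-1}\sin(\pi H)|\omega|^{a-1}/(1+\omega^2)$. Its covariance $\rho$ has, as $s\to\infty$, the asymptotic expansion \cite[Theorem 2.3]{CKM}
\begin{equation}\label{rho}
\tilde\rho(s)=\kappa\sum_{l\ge0}\frac{\Gamma(a+2l)}{\Gamma(a)}\,s^{-a-2l},\qquad\kappa=\frac1{\Gamma(1-a)}.
\end{equation}
We regard $\tilde\rho$ as a formal series. If $H\ne1/2$, then $\kappa\ne0$ and the series diverges for every $s$. For a finitely supported signed measure $\mu$ we write $\mu(Y)=\int Y\,d\mu$.

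\begin{lemma}\label{predict}
The following hold locally uniformly in $H\in(0,1)$.
\begin{itemize}
\item[(i)] The expansion \eqref{rho} holds to every order and may be differentiated term by term.
\item[(ii)] Let $d=1$, $R\ge8$, and let $\mu$ be supported in $\{|v|\ge R\}$. For $n\ge0$ and $|s|\le R/4$,
\[
|(\rho*\mu)^{(n)}(s)|\le K_nR^{-a/2-n}\|\mu(Y)\|_2 .
\]
\item[(iii)] For any $d$ and $1\le W\le R/8$, the correlation between square-integrable functionals of $(Y_s)_{|s|\le W}$ and of $(Y_s)_{|s|\ge R}$ is at most $K(W/R)^{a/2}$.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{app:cov}.

\section{Obstructions to recovery}\label{sec:fail}
\subsection{Polynomial subsampling}
In this subsection $d=1$ and $\mathcal P=\operatorname{span}(H_m,\dots,H_D)$. Almost every element of $\mathcal P$ has rank $m$ and degree $D$.

\begin{theorem}\label{lower}
Let $H\in(0,1)$, $m\ge1$ and $\eta>0$. There is $D=D(H,m,\eta)$ with the following property. Suppose that $\delta/\eps\ge N^\eta$ for infinitely many $N$. Let $\hat G_N$ be any sequence of estimators, which may use the values of $H,m,D$ and $\eps$. Then the set of $G\in\mathcal P$ for which $\dist(\hat G_N,G)\to0$ in probability has Lebesgue measure zero.
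\end{theorem}

When $H,m,\eps$ are known, the data are equivalent to the vector $S^G\in\R^N$ with coordinates
\[
S^G_i=\int_{iL}^{(i+1)L}G(Y_s)\,ds,\qquad0\le i<N.
\]
The main step is the next lemma, proved in Appendix \ref{app:score}. Its point is that $J$ depends neither on $D$ nor on $L$.

\begin{lemma}\label{score}
For $H\in(0,1)$ and an integer $P\ge1$ there is an integer $J=J(H,P)\geq1$ such that the following holds. For every even $D\ge m$ and all large $L$ there are maps $\ell_1,\dots,\ell_J:\mathcal P\times\mathcal P\to\R$, depending on $L$, which are polynomial of degree at most $J$ in the first argument and linear in the second. If $G$ has degree $D$, $L\ge L_0$ and $\ell_1(G,g)=\dots=\ell_J(G,g)=0$, then
\[
\big|\E[\partial_i\varphi(S^G)\,S^g_i]\big|\le K\|g\|L^{-P}
\]
for all $N$, all $i$ and all $\varphi\in C_c^\infty(\R^N)$ with $|\varphi|\le1$. The constants $K$ and $L_0$ are uniform for $G$ in compact sets of polynomials of degree $D$.
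\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $P>1/\eta$ and an even $D$ with $\dim\mathcal P>J$. We consider only large $N$ with $L\ge N^\eta$.

\textbf{Step 1: an invisible flow.} The equations $\ell_j(G,g)=0$ form a linear system in $g$ with polynomial coefficients and fewer equations than unknowns. Cramer's rule over the field of rational functions gives a nonzero polynomial vector field $V_N$ on $\mathcal P$, of degree at most $J^2$, with $\ell_j(G,V_N(G))=0$ for all $j$ and $G$. Normalize its coefficient vector to have length one. Along a subsequence, $V_N\to V\ne0$.

Let $\dot G_t=V_N(G_t)$, and suppose that $G_t$ stays in a fixed compact set of polynomials of degree $D$ for $0\le t\le t_0$. For $\varphi$ as in Lemma \ref{score},
\[
\Big|\frac d{dt}\E\varphi(S^{G_t})\Big|=\Big|\sum_i\E\big[\partial_i\varphi(S^{G_t})S_i^{V_N(G_t)}\big]\Big|\le KNL^{-P}.
\]
Hence the total variation distance between the laws of $S^{G_0}$ and $S^{G_{t_0}}$ is at most $Kt_0N^{1-\eta P}$, which tends to zero.

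\textbf{Step 2: two indistinguishable points.} Suppose that the set in the theorem has positive measure. By Egorov's theorem it has a subset $\mathcal E$ of positive measure on which $\E[\dist(\hat G_N,G)\wedge1]\to0$ uniformly. Choose a density point $G_*$ of $\mathcal E$ which has rank $m$ and degree $D$, is not an even function, and satisfies $V(G_*)\ne0$.

Let $B$ and $B'$ be the closed balls about $G_*$ of radii $r$ and $2r$. For small $r$ and all large $N$:
\begin{itemize}
\item all elements of $B'$ have rank $m$ and degree $D$, and $B'$ is disjoint from its image under $G\mapsto G(-\,\cdot)$;
\item $|B'\setminus\mathcal E|\le|B|/4$;
\item $\|V_N-V(G_*)\|\le\|V(G_*)\|/2$ on $B'$.
\end{itemize}
Fix $t_0>0$, independent of $N$, such that the flow of $V_N$ started in $B$ stays in $B'$ up to time $t_0$ and has Jacobian at least $1/2$. The points of $B$ that are sent outside $\mathcal E$ at time $t_0$ have measure at most $|B|/2$. So some $G_N\in B\cap\mathcal E$ is sent to a point $G_N'\in\mathcal E$, and $\|G_N-G'_N\|\ge t_0\|V(G_*)\|/2$.

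For nonconstant functions of one variable, $\dist(G,G')=0$ only if $G'=G(\pm\,\cdot)$. By compactness of $B'$, $\dist(G_N,G_N')$ is bounded away from zero. Uniform consistency on $\mathcal E$ therefore gives a test of $G_N$ against $G'_N$ whose two error probabilities tend to zero. This contradicts Step 1.
\end{proof}

\subsection{A Markovian fast process}
The following example uses the two inequivalent Clifford systems on $\R^{16}$ from which Ferus, Karcher and M\"unzner \cite{FKM} built non-congruent isoparametric hypersurfaces.

\begin{proposition}\label{markov}
Let $H=1/2$ and $d=16$. There are polynomials $G^+,G^-$ of Hermite rank $10$ with $\dist(G^+,G^-)>0$ such that the processes $G^+(Y)$ and $G^-(Y)$ have the same law.
\end{proposition}
\begin{proof}
Identify $\R^8$ with pairs of quaternions. Put $Q_0(u,v)=(u,-v)$ and $Q_l(u,v)=(e_lv,\bar e_lu)$, where $(e_1,\dots,e_4)=(1,\mathrm i,\mathrm j,\mathrm k)$. These five matrices are symmetric, traceless, anticommuting involutions, and $Q_0\cdots Q_4=-\mathrm{Id}$. On $\R^{16}$ set
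\[
Q_l^\pm=Q_l\oplus(\pm Q_l),\qquad p_l(y)=\langle Q_l^\pm y,y\rangle,\qquad n(y)=|y|^2,\qquad G^\pm=p_0p_1p_2p_3p_4.
\]
The generator of $Y$ is $\mathcal L=\Delta-y\cdot\nabla$. For either sign,
\[
\mathcal Lp_l=-2p_l,\quad\mathcal Ln=32-2n,\quad\nabla p_l\cdot\nabla p_{l'}=4n\mathbf 1_{l=l'},\quad\nabla p_l\cdot\nabla n=4p_l,\quad|\nabla n|^2=4n.
\]
In particular $\mathcal LG^\pm=-10G^\pm$, so the rank is $10$. Moreover, $\mathcal L$ acts on polynomials in $(n,p)$ by an operator that does not increase the degree and is the same for both signs. The semigroup therefore acts on them in the same way. Starting from $y=0$ and letting $t\to\infty$ shows that the stationary means agree too. By the Markov property, all joint moments of the process $(n,p)(Y_t)$ agree. Quadratic forms in Gaussian variables have exponential moments, so the laws agree.

Suppose that $G^+\circ O=G^-$ for an orthogonal $O$, after adding dummy variables. The $p_l$ are irreducible. Unique factorization and a comparison of operator norms show that the matrices $O^{\mathsf T}Q_l^+O$ are the $Q_l^-$, up to order and signs. This is impossible, because $\operatorname{tr}(Q_0^+\cdots Q_4^+)=-16$ and $\operatorname{tr}(Q_0^-\cdots Q_4^-)=0$.
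\end{proof}

\section{Identification from the asymptotics of the moments}\label{sec:ident}
For $t_1<\dots<t_k$, substitute $r_{ij}=\tilde\rho(t_j-t_i)$ in \eqref{diagram}. Let $\psi^k_{q,l}(t)$ collect the terms that come from graphs with $q$ edges and in which the summation indices of \eqref{rho} add up to $l$. This is a finite sum. It is homogeneous of degree $-qa-2l$ in $t$, and it is continuous in $a,T_1,\dots,T_q$. Different pairs $(q,l)$ may have the same degree, so the quantities visible at large lags are
\[
\Psi^k_\lambda=\sum_{qa+2l=\lambda}\psi^k_{q,l}.
\]

\begin{theorem}\label{rigid}
Let $H,H'\ne1/2$, let $F,F'\in L^2(\gamma_d)$ be centred and nonzero, and let $\tau>0$. Let $\Psi$ and $\Psi'$ be associated with $(H,F)$ and $(H',F')$. If $\Psi^k_\lambda=\tau^{-\lambda}\Psi'^{\,k}_\lambda$ for all $k\ge2$ and all $\lambda$, then $H=H'$, $\tau=1$ and $F'=F\circ O$ for some $O\in O(d)$.
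\end{theorem}

The divergence of $\tilde\rho$ enters through the following lemma, proved in Appendix \ref{app:series}. Its identities are identities of formal series in $s$.

\begin{lemma}\label{series}
Let $H\ne1/2$. Let $\Phi,\Phi'$ be real convergent power series in one variable whose lowest terms are positive multiples of $r^m$, $m\ge1$.
\begin{itemize}
\item[(i)] $\Phi(\tilde\rho(s))$ has infinitely many nonzero terms.
\item[(ii)] If $\tau>0$ and $\Phi(\tilde\rho(s))=\Phi'(\tilde\rho(\tau s))$, then $\tau=1$.
\item[(iii)] If $A_0,\dots,A_n$ are complex convergent power series and $\sum_ps^pA_p(\tilde\rho(s))=0$, then every $A_p$ is zero.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{rigid}]
\textbf{Step 1: the Hurst parameter and the time scale.} Let $m,m'$ be the ranks. We have $\Phi_2^F(r)=\sum_{q\ge m}|T_q|^2r^q/q!$, so the lowest terms for $k=2$ give $ma=m'a'$.

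For $k=4$, only $m$-regular graphs contribute to $\Psi^4_{2ma}$. In such a graph, opposite edges have equal multiplicities. At $t=(0,1,x,x+1)$ a graph with $\nu_{12}=m-i$ contributes a term of order $x^{-2ia}$. Hence, as $x\to\infty$,
\[
\Psi^4_{2ma}(0,1,x,x+1)=\text{const}+\Big(\frac{2\kappa^{2m}\operatorname{tr}(M_m^2)}{((m-1)!)^2}+o(1)\Big)x^{-2a}.
\]
Here $M_q=T_q\otimes_{q-1}T_q$ is the positive semidefinite matrix obtained by contracting $q-1$ pairs of slots. Since $M_m\ne0$, we obtain $a=a'$ and then $m=m'$. (The exponent $2a$ is the one that governs quadratic variations of Hermite processes \cite{CTV}.) Lemma \ref{series}(ii), applied to $\Phi_2^F$ and $\Phi_2^{F'}$, gives $\tau=1$.

\textbf{Step 2: the diagrams.} Fix $k$. Call a convergent series $\Phi$ in $(r_{ij})_{i<j}$ a \emph{relation} if all homogeneous parts $\Psi_\lambda$ of $\Phi((\tilde\rho(t_j-t_i))_{i<j})$ vanish. By Step 1, $\Phi_k^F-\Phi_k^{F'}$ is a relation. We show that every relation is zero.

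Define the powers of $t_j-t_i$, $i<j$, using arguments in $(-\pi/2,3\pi/2)$. They are holomorphic on the convex set $\{\operatorname{Im}t_1<\dots<\operatorname{Im}t_k\}$ and near every real point with distinct coordinates, and all such points lie in the closure of that set. So a homogeneous part that vanishes on a nonempty open set of real points vanishes at all real points with distinct coordinates, whatever their order.

Fix a pair $i<j$ and write $\Phi=\sum_nr_{ij}^n\Phi_n$, where $\Phi_n$ involves only the other variables. Let $\Psi_{n,\mu}$ be the homogeneous parts associated with $\Phi_n$. Fix distinct real $(t_l)_{l\ne j}$ and put $t_j=t_i+s$ with $s>0$ small. The function $\Psi_{n,\mu}$ is analytic at $s=0$, say $\Psi_{n,\mu}=\sum_{p\ge0}c_{n,\mu,p}s^p$. Write also $\tilde\rho(s)^n=\sum_\lambda b_{n,\lambda}s^{-\lambda}$. If $\Phi$ is a relation, then for each $\lambda$
\[
0=\Psi_\lambda=\sum_{n,\mu}b_{n,\lambda-\mu}\sum_{p\ge0}c_{n,\mu,p}\,s^{\mu+p-\lambda},
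\]
where the outer sum is finite. The coefficient of each power $s^{\omega-\lambda}$ vanishes. Fix $\omega$, multiply that coefficient by $s^{\omega-\lambda}$, and sum over $\lambda$. This gives the formal identity
\[
\sum_{0\le p\le\omega}s^pA_p(\tilde\rho(s))=0,\qquad A_p(r)=\sum_nc_{n,\omega-p,p}\,r^n .
\]
Only monomials of $\Phi_n$ of degree at most $\omega/a$ contribute to $c_{n,\omega-p,p}$. Thus $A_p$ is a finite linear combination of Taylor coefficients of $\Phi$ with respect to the other variables, and it is convergent. By Lemma \ref{series}(iii), all $c_{n,\mu,p}$ vanish. So every $\Phi_n$ is a relation.

Repeating this for each pair shows that every coefficient of $\Phi$ is a relation, hence zero. Therefore $I_\nu(F)=I_\nu(F')$ for every loopless multigraph $\nu$.

\textbf{Step 3: the function.} We use invariant theory as in the study of edge-colouring models \cite{Sz}. Fix $n$, and let $M=\sum_{q\le n}M_q$ and $M'=\sum_{q\le n}M'_q$. Choose a polynomial $p$ with $p(0)=0$ that equals $1$ at all nonzero eigenvalues of $M$ and $M'$. If $Mv=0$, then $T_q\cdot v=0$ for $q\le n$. So the projection $p(M)$, applied to any slot, fixes $T_1,\dots,T_n$. The same holds with primes.

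Consider a complete contraction of copies of $T_1,\dots,T_n$ along a graph with loops, and insert $p(M)$ in each loop. The value is unchanged. Since $p(0)=0$, it becomes a linear combination of loopless contractions, with the same coefficients for $F$ and $F'$. Hence all complete contractions agree.

By the first fundamental theorem for $O(d)$ \cite{W}, these contractions and the constants span the invariant polynomials in $(T_1,\dots,T_n)$. Invariant polynomials separate the orbits of a compact group. So some $O_n\in O(d)$ satisfies $\Pi_nF'=(\Pi_nF)\circ O_n$. Any limit point $O$ of $(O_n)$ satisfies $F'=F\circ O$.
\end{proof}

\section{Consistency under subpolynomial subsampling}\label{sec:cons}
\begin{theorem}\label{main}
Let $\Lambda_N\ge1$ satisfy $\log\Lambda_N=o(\log N)$. There are estimators $\hat G,\hat H,\hat\eps,\hat m,\hat d,\hat H^*$, depending only on the data and on the sequence $(\Lambda_N)$, with the following property. Let $H\in(0,1)\setminus\{1/2\}$, let $d\ge1$, let $G\in L^2(\gamma_d)$ be centred and nonzero, and suppose that $1\le\delta/\eps\le\Lambda_N$. Then, in probability as $N\to\infty$,
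\[
\dist(\hat G,G)\to0,\qquad(\hat H-H)\log N\to0,\qquad\hat\eps/\eps\to1.
\]
With probability tending to one, $\hat m=m$, $\hat d=d(G)$, and $\hat H^*-1/2$ has the same sign (positive, zero or negative) as $H^*(m)-1/2$.
\end{theorem}

\begin{corollary}\label{sharp}
Fix $H\ne1/2$ and a sequence $\eps\le\delta=1/N$. There are estimators with $\dist(\hat G,G)\to0$ in probability for every $d$ and every centred nonzero $G\in L^2(\gamma_d)$ if and only if $\log\delta/\log\eps\to1$. The same holds if $d=1$ and the Hermite rank is prescribed.
\end{corollary}
\begin{proof}
The condition is equivalent to $\log L=o(\log N)$. If it holds, apply Theorem \ref{main} with $\Lambda_N=L$. Otherwise $L\ge N^\eta$ infinitely often for some $\eta>0$, and Theorem \ref{lower} applies.
\end{proof}

To prove Theorem \ref{main} we absorb the unknown normalization into $F=\alpha G$. The data are then
\[
Z_i=\frac{X^\eps_{(i+1)\delta}-X^\eps_{i\delta}}\delta=\int_0^1F(Y_{L(i+u)})\,du,
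\]
and their law depends on $\theta=(H,L,F)$. For integers $j\ge4$ and $\Lambda$, let $\Theta_j(\Lambda)$ be the set of $\theta$ such that $F\in L^2(\gamma_j)$ is centred and
\[
\min(H,\,1-H,\,|H-\tfrac12|)\ge1/j,\qquad1\le L\le\Lambda,\qquad1\le\|F\|\le2\|\Pi_jF\|.
\]
Let $\mathcal N_J$ be the set of integer tuples $0\le n_1<\dots<n_k\le J\Lambda$ with $2\le k\le J$ and all gaps at least $\Lambda/2$. For $\mathbf n\in\mathcal N_J$ put $\mathsf M_\theta(\mathbf n)=\E[Z_{n_1}\cdots Z_{n_k}]$. By \eqref{holder}, these moments exist on $\Theta_j(\Lambda)$ once $\Lambda$ is large in terms of $j$ and $J$. We compare families of moments in the metric
\[
\Delta_J(\mathsf M,\mathsf M')=\max_{\mathbf n\in\mathcal N_J}|\mathsf M(\mathbf n)-\mathsf M'(\mathbf n)|^{1/k},
\]
where $k$ is the length of $\mathbf n$.

\subsection*{Stability of the moment map}
\begin{proposition}\label{stable}
For each $j\ge4$ there are $J$ and $\Lambda_0$ such that the following holds. If $\Lambda\ge\Lambda_0$ and $\theta,\theta'\in\Theta_j(\Lambda)$ satisfy $\Delta_J(\mathsf M_\theta,\mathsf M_{\theta'})\le\Lambda^{-J}(\|F\|\vee\|F'\|)$, then
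\begin{equation}\label{loss}
\Lambda|H-H'|+\Big|\log\frac{L'}L\Big|+\frac{\dist(\Pi_jF,\Pi_jF')}{\|F\|\wedge\|F'\|}\le\frac1j .
\end{equation}
\end{proposition}
\begin{proof}
Otherwise there are $\Lambda_n\to\infty$ and $\theta_n,\theta_n'\in\Theta_j(\Lambda_n)$ that satisfy the hypothesis with $J=n$ and violate \eqref{loss}. We pass to subsequences freely. A sequence is called \emph{negligible} if it is $O(\Lambda_n^{-P})$ for every $P$.

By symmetry assume that $\tau_n=L_n'/L_n\ge1$. Put $u_n=\|F_n\|$ and $u_n'=\|F_n'\|$. Rescale both functions by a common factor so that $u_n\vee u_n'=1$; the constraint $\|F\|\ge1$ is not used in this proof. We may assume that $a_n\to a$ and $a_n'\to a'$, with limits in $(0,2)\setminus\{1\}$, and that $F_n/u_n\to F$ and $F_n'/u_n'\to F'$ weakly. Since $\Pi_j$ has finite rank, $F$ and $F'$ are nonzero. Let $m,m'$ be their ranks. The functions $\psi^k_{q,l,n}$ associated with $(H_n,F_n/u_n)$ converge to the functions $\psi^k_{q,l}$ of the limit, and likewise with primes.

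\textbf{Step 1: removing the time averages.} Fix an integer $P\geq1$. By \eqref{diagram}, \eqref{coeff} and Lemma \ref{predict}(i), for $k$-tuples $\mathbf n$ with gaps at least $\Lambda_n/2$,
\[
\mathsf M_{\theta_n}(\mathbf n)=u_n^k\sum_{qa+2l\le P+1}L_n^{-qa_n-2l}\int_{[0,1]^k}\psi^k_{q,l,n}(\mathbf n+v)\,dv+O(\Lambda_n^{-P}).
\]
A polynomial $\phi$ of degree at most $P$ is determined by its integrals over $P+1$ disjoint intervals. Hence there are weights $w_0,\dots,w_P$ with $\sum_pw_p\int_0^1\phi(p+v)\,dv=\phi(0)$ for all such $\phi$.

Fix an increasing tuple $t$ of nonnegative integers and an integer $i\ge0$, and put $R=2^i\Lambda_n$. Apply the weights in each coordinate to the moments at the tuples $Rt+\mathbf p$, $\mathbf p\in\{0,\dots,P\}^k$. These tuples lie in $\mathcal N_n$ for large $n$. Taylor's formula and the hypothesis give
\begin{multline}\label{expsum}
u_n^k\sum_{qa+2l\le P+1}(L_nR)^{-qa_n-2l}\psi^k_{q,l,n}(t)\\
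-(u_n')^k\sum_{qa'+2l\le P+1}(L_n'R)^{-qa_n'-2l}\psi'^{\,k}_{q,l,n}(t)=O(\Lambda_n^{-P}).
\end{multline}

\textbf{Step 2: separating the exponents.} Consider the countably many sequences $(qa_n+2l)_n$ and $(qa_n'+2l)_n$. After a diagonal extraction, the difference of any two is either negligible or bounded below in modulus by a fixed power of $1/\Lambda_n$. Group them into classes modulo negligible sequences. The members of a class have a common limit, and only finitely many of the sequences have any given limit.

For a class $\mathcal C$ choose a representative $\lambda_n(\mathcal C)$. Let $\Sigma^k_n(\mathcal C)$ be the sum of $\psi^k_{q,l,n}(t)$ over its unprimed members, and define $\Sigma'^{\,k}_n(\mathcal C)$ with the primed members. These are convergent sequences. Replacing the exponents in \eqref{expsum} by their representatives causes a negligible error, since $L_n,L_n'\le\Lambda_n$.

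Fix $\mathcal C$ and take $P$ large. Let $\mathsf S$ be the shift $i\mapsto i+1$. Apply to \eqref{expsum} the operator $\prod_{\mathcal C'}(\mathsf S-2^{-\lambda_n(\mathcal C')})$, where $\mathcal C'$ runs over the other classes that occur there. This operator has bounded coefficients and annihilates those classes. It multiplies the term of $\mathcal C$ by a factor of modulus at least $c_P\Lambda_n^{-P_0}$, with $c_P>0$. The exponent $P_0$ does not depend on $P$, because only the classes with the same limit as $\mathcal C$ give factors that tend to zero. As $P$ is arbitrary,
\begin{equation}\label{classes}
u_n^k\,\Sigma^k_n(\mathcal C)-(u_n')^k\,\tau_n^{-\lambda_n(\mathcal C)}\,\Sigma'^{\,k}_n(\mathcal C)\quad\text{is negligible.}
\end{equation}

\textbf{Step 3: passing to the limit.} Let $\mathcal C_0$ and $\mathcal C_0'$ be the classes of $(ma_n)$ and $(m'a_n')$. Among the pairs with $qa+2l=ma$, only $(m,0)$ has $\psi^2_{q,l}\ne0$. Therefore $\Sigma^2_n(\mathcal C_0)$ has a nonzero limit, and so does $\Sigma'^{\,2}_n(\mathcal C_0')$.

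Either $u_n=1$, or $u_n'=1$ and \eqref{classes} for $\mathcal C'_0$ bounds $u_n$ below by a fixed power of $1/\Lambda_n$. In both cases we may divide by $u_n^k$. With $b_n=u_n'/u_n$ we get
\begin{equation}\label{classes2}
\Sigma^k_n(\mathcal C)=b_n^k\,\tau_n^{-\lambda_n(\mathcal C)}\,\Sigma'^{\,k}_n(\mathcal C)+o(1).
\end{equation}
In particular $b_n^2\tau_n^{-\lambda_n(\mathcal C_0')}$ is bounded. If $\tau_n\to\infty$, it follows that $\Sigma^2_n(\mathcal C)\to0$ for every class with limit larger than $m'a'$. Then $\Phi^F_2(\tilde\rho(s))$ is a finite sum, contrary to Lemma \ref{series}(i). So we may assume that $\tau_n\to\tau<\infty$, and then that $b_n\to b<\infty$.

Sum \eqref{classes2} over the classes with limit $\lambda$. This gives $\Psi^k_\lambda(t)=b^k\tau^{-\lambda}\Psi'^{\,k}_\lambda(t)$. The identity extends to all increasing real $t$ by homogeneity, translation invariance and continuity. Since $F\ne0$, we have $b\ne0$. Theorem \ref{rigid} yields $a=a'$, $\tau=1$ and $bF'=F\circ O$. Thus the last two terms in \eqref{loss} tend to zero.

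Finally $m=m'$, and \eqref{classes2} shows that $\Sigma'^{\,2}_n(\mathcal C_0)$ has a nonzero limit. This forces $(ma_n')\in\mathcal C_0$. So $a_n-a_n'$ is negligible, and the first term in \eqref{loss} also tends to zero. This is a contradiction.
\end{proof}

\subsection*{Construction of the estimator}
We may replace $\Lambda_N$ by $\lceil\Lambda_N\vee\log N\rceil$, which we denote by $\Lambda$. With Section \ref{sec:app} in mind, we allow the observations to be $Z_i+e_i$, where the $e_i$ are arbitrary random variables with
\begin{equation}\label{errors}
|e_i|\le N^{-1/j}\|F\|.
\end{equation}
Put $N'=\lfloor N/2\rfloor$ and
\[
\hat{\mathsf M}(\mathbf n)=\frac1{N'}\sum_{i=0}^{N'-1}\prod_{l=1}^k(Z_{i+n_l}+e_{i+n_l}).
\]

\begin{lemma}\label{empirical}
For fixed $j$ and $J$, the probability that $\Delta_J(\hat{\mathsf M},\mathsf M_\theta)>\Lambda^{-J}\|F\|/3$ tends to zero, uniformly over $\theta\in\Theta_j(\Lambda)$ and over errors satisfying \eqref{errors}.
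\end{lemma}
\begin{proof}
By homogeneity take $\|F\|=1$. Let $V_i=\prod_lZ_{i+n_l}$. By \eqref{holder} and Minkowski's inequality, $V_i$ and all its subproducts have $L^{3/2}$ norm at most $1$. So the errors change $\hat{\mathsf M}(\mathbf n)$ by at most $2^kN^{-1/j}$ in $L^1$. Truncating $V_i$ at the levels $\pm B$ changes it by at most $B^{-1/2}$ in $L^1$. By Lemma \ref{predict}(iii), the truncated variables have covariance at most $KB^2(\Lambda/i)^{a/2}$ at lag $i\ge1$. Hence
\[
\E|\hat{\mathsf M}(\mathbf n)-\mathsf M_\theta(\mathbf n)|\le2^kN^{-1/j}+2B^{-1/2}+KB(\Lambda/N)^{a/4}.
\]
With $B=(N/\Lambda)^{a/6}$ this is $O(N^{-c})$ for some $c=c(j)>0$. Both $|\mathcal N_J|$ and $\Lambda^{J^2}$ are $N^{o(1)}$. Markov's inequality and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $j$ and take $J$ from Proposition \ref{stable}. For large $N$, let $\tilde\theta=(\hat H,\hat L,\tilde F)$ minimize $\Delta_J(\hat{\mathsf M},\mathsf M_{\tilde\theta})$ over $\Theta_j(\Lambda)$ to within $1/N$. The choice can be made measurably, by searching a countable set whose moment vectors are dense.

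Suppose that the true $\theta$ lies in $\Theta_j(\Lambda)$. Outside the event in Lemma \ref{empirical}, and for large $N$,
\[
\Delta_J(\mathsf M_{\tilde\theta},\mathsf M_\theta)\le\tfrac23\Lambda^{-J}\|F\|+1/N\le\Lambda^{-J}\|F\|,
\]
so $(\theta,\tilde\theta)$ satisfies \eqref{loss}. Choose a strictly increasing sequence $N_j$ such that, for $N\ge N_j$, this happens with probability at least $1-1/j$, uniformly over $\Theta_j(\Lambda)$ and \eqref{errors}. From now on let $j=j(N)$ be the largest index with $N_j\le N$. Then $j\to\infty$.

Put $\hat F=\Pi_j\tilde F$ and $\hat\eps=\delta/\hat L$. Since $\alpha\to\infty$, the true parameter $(H,L,\alpha G)$ belongs to $\Theta_j(\Lambda)$ for all large $N$. With probability tending to one,
\begin{equation}\label{good}
|\hat H-H|\le\frac1{j\log N},\qquad|\log(\hat\eps/\eps)|\le\frac1j,\qquad\dist(\hat F/\alpha,\Pi_jG)\le\frac{\|G\|}j .
\end{equation}
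Let $\hat m$ be the least order of a chaos component of $\hat F$ with norm at least $j^{-1/2}\|\hat F\|$. Let $\hat d$ be the number of singular values of $\mathsf D_{\hat F}$ that are at least $j^{-1/2}\|\hat F\|$. A chaos norm or singular value that vanishes for $G$ also vanishes for $\Pi_jG$, so on \eqref{good} it is at most $\|G\|/j$ for $\hat F/\alpha$. The others converge to their positive values. Hence $\hat m=m$ and $\hat d=d(G)$ on \eqref{good} for large $N$.

Let $\hat H^*$ be $1+\hat m(\hat H-1)$, replaced by $1/2$ when it is within $j^{-1/2}$ of $1/2$. On \eqref{good} it selects the correct regime for large $N$. Since $|\log\eps|\le2\log N$ eventually, \eqref{good} also gives $\alpha(\hat\eps,\hat H^*)/\alpha\to1$. So $\hat G=\hat F/\alpha(\hat\eps,\hat H^*)$ satisfies $\dist(\hat G,G)\to0$ in probability.
\end{proof}

\section{Application to 1d fluctuation problems}\label{sec:app}
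The fluctuation models of \cite{GL,AM} have the form
\begin{equation}\label{ode}
\dot x^\eps_t=h(x^\eps_t)g(Y^\eps_t)+\alpha(\eps,H^*(m))\,G(Y^\eps_t).
\end{equation}
\begin{theorem}
Let $h$ and $g$ be bounded, measurable and unknown, and let $x^\eps$ solve \eqref{ode}. Under the assumptions of Theorem \ref{main}, its conclusions hold for the same estimators applied to the increments of $x^\eps$.
\end{theorem}
\begin{proof}
The normalized increments are $Z_i+e_i$ with $|e_i|\le\sup|h|\sup|g|$. Since $\eps\le1/N$, there is $c>0$ with $\|F\|=\alpha\|G\|\ge N^c$ for large $N$. As $j(N)\to\infty$, condition \eqref{errors} holds eventually.
\end{proof}

\appendix
\section{Proof of Lemma \ref{score}}\label{app:score}
We may take $\|g\|\le1$. In this appendix $K$ and $c>0$ may depend on $H,P,D$ and the compact set containing $G$. The integers $k$ and $M$ below depend only on $H$ and $P$.

Choose $b\in[L^{1/4},2L^{1/4}]$ such that $L/b$ is an integer, and cut every block $[iL,(i+1)L)$ into cells of length $b$. It suffices to prove, for each cell $I$ of block $i$, that
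\begin{equation}\label{cell}
|\E[\partial_i\varphi(S^G)\,U]|\le KL^{-P-1},\qquad U=\int_Ig(Y_t)\,dt.
\end{equation}
Shift time so that $I=[0,b)$. The window $W=[-b,2b)$ consists of three cells, and lies in the union of block $i$ and an adjacent block $i'$. If block $i'$ is not observed, we treat it as a dummy argument of $\varphi$.

\medskip\noindent\textbf{Step 1: independent noise outside the window.}
In each of the two blocks choose $n=\lfloor L/2\rfloor$ intervals $(p,p+1)$, $p\in\mathbb Z$, that are disjoint from $W$. Take a nonzero $h\in C_c^\infty(0,1)$ with $\int h=0$, and put $h_p=h(\cdot-p)$.

Let $\|\cdot\|_*$ be the norm in \eqref{CM}, and let $\mathcal F$ denote the Fourier transform. The $2\pi$-periodization of $|\mathcal Fh|^2/f$ is bounded, because $\mathcal Fh$ vanishes at $0$ and decays rapidly. After multiplying $h$ by a constant depending only on $H$, we therefore have $\|\sum_px_ph_p\|_*^2\le|x|^2/2$. By \eqref{CM}, $\sum_p\mu(h_p)^2\le\|\mu(Y)\|_2^2/2$ for all $\mu$. So $\rho(s-t)-\sum_ph_p(s)h_p(t)$ is a covariance, and we can realize
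\begin{equation}\label{split}
Y=\tilde Y+\sum_pz_ph_p,\qquad\|\mu(\tilde Y)\|_2^2\ge\tfrac12\|\mu(Y)\|_2^2,
\end{equation}
with $\tilde Y$ Gaussian and the $z_p$ independent standard normal variables, independent of $\tilde Y$. On $W$ we have $Y=\tilde Y$.

Write $S^G=S^{\rm out}+S^{\rm in}$, where $S^{\rm in}\in\R^2$ is the contribution of $W$ to the coordinates $i,i'$. Condition on $\tilde Y$. Then $S^{\rm in}$, $U$ and all other coordinates are constants. The coordinates $S_i^{\rm out}$ and $S^{\rm out}_{i'}$ are independent, and each is a constant plus a sum of $n$ independent variables
\[
Q_p(z_p)=\int_p^{p+1}G(\tilde Y_s+z_ph_p(s))\,ds.
\]
Each $Q_p$ is a polynomial of degree $D$. Its leading coefficient $c_*$ is that of $G$ multiplied by $\int h^D>0$. It is deterministic and bounded away from zero.

\medskip\noindent\textbf{Step 2: smoothing and Taylor expansion.}
We use Weyl differencing, as in \cite{Go}. Write $z_p=w_1+\dots+w_D$ with independent $\mathcal N(0,1/D)$ summands, and let $w'$ be an independent copy of $w$. Applying Cauchy--Schwarz once in each variable gives
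\[
\big|\E[e^{\mathrm iuQ_p(z_p)}\mid\tilde Y]\big|^{2^D}\le\E\exp\Big(\mathrm iuc_*D!\prod_{l=1}^D(w_l-w_l')\Big)\le\E e^{-cu^2\zeta^2},
\]
where $\zeta$ is a product of $D-1$ independent standard normal variables. The last expression is less than $1$ for $u\ne0$, is at most $1-c'u^2$ near zero for some $c'>0$, and is $O(|u|^{-1/2})$ at infinity. Hence, with a new $c>0$,
\[
\big|\E[e^{\mathrm iuQ_p(z_p)}\mid\tilde Y]\big|\le(1+u^2)^{-c}.
\]

Put $T=n+\sum_p\E[|Q_p(z_p)|\mid\tilde Y]$, so that $\|T\|_8\le KL$. For either block, the conditional characteristic function $\chi$ of $\sum_pQ_p(z_p)$ satisfies
\[
|\chi(u)|\le(1+u^2)^{-cn},\qquad|\chi'(u)|\le T(1+u^2)^{-c(n-1)}.
\]
The $L^1$ norm of a function is at most a constant times the $H^1$ norm of its Fourier transform. So, for fixed $r\ge0$ and large $L$, the $r$-th derivative of the conditional density has $L^1$ norm at most $KTL^{-r/2}$.

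For $x\in\R^2$ let $\bar\varphi(x)=\E[\partial_i\varphi(S^{\rm out}+x)\mid\tilde Y]$. This random function depends only on $\tilde Y$ outside $W$. Integration by parts gives $\sup_x|\partial^\beta\bar\varphi(x)|\le KT^2L^{-|\beta|/2}$. Take $k=4(P+4)$. Each moment norm of $S^{\rm in}$ and of $U$ is $O(b)$, so
\[
\E[\partial_i\varphi(S^G)U]=\E[\bar\varphi(S^{\rm in})U]=\sum_{|\beta|<k}\frac1{\beta!}\E\big[\partial^\beta\bar\varphi(0)\,(S^{\rm in})^\beta U\big]+O(L^{2-k/2}b^{k+1}).
\]
The remainder is $O(L^{-P-1})$. It remains to bound expressions of the form
\begin{equation}\label{target}
\int_I\int_{I_1\times\dots\times I_{k'}}\E\Big[\Xi\;g(Y_t)\prod_{l=1}^{k'}G(Y_{s_l})\Big]\,ds\,dt .
\end{equation}
Here $0\le k'<k$, each $I_l$ is one of the three cells of $W$, and $\Xi$ is a function of $\tilde Y$ outside $W$ with $\|\Xi\|_4\le KL^2$.

\medskip\noindent\textbf{Step 3: the influence of distant times.}
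Let $e\in[0,b]$ and $8\le R\le b$. Let $\mathcal G_{e,R}$ be generated by the $z_p$ and by $(\tilde Y_s)_{|s-e|\ge R}$. Both $\Xi$ and $(Y_s)_{|s-e|\ge R}$ are measurable with respect to it. Put $\bar Y_s=\E[Y_s\mid\mathcal G_{e,R}]$.

Consider $\xi=\mu(\tilde Y)+\sum_px_pz_p$ with $\mu$ supported in $\{|v-e|\ge R\}$. For $s\in W$ we have $\Cov(Y_s,\xi)=\rho*\mu(s)$, and \eqref{split} gives $\|\mu(Y)\|_2\le\sqrt2\|\xi\|_2$. By Lemma \ref{predict}(ii) and duality, $s\mapsto\bar Y_s$ is a smooth $L^2$-valued map on $|s-e|\le R/4$, and its $l$-th derivative has norm at most $K_lR^{-a/2-l}$.

Let $\mathbf s$ be a tuple of times within distance $r\le R/4$ of $e$, let $Q$ be a polynomial, and let $M\ge1$ be an integer. In (G2), discard the terms with $|\beta|\ge M$. In the others, replace each $\bar Y_s$ by its Taylor polynomial of degree $M-1$ at $e$. We obtain
\begin{equation}\label{decouple}
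\E[Q(Y_{\mathbf s})\mid\mathcal G_{e,R}]=\sum_{|\beta|<M,\ |\nu|<M^2}\xi_{\beta,\nu}\,(\mathbf s-e)^\nu\,\E[\partial^\beta Q(Y_{\mathbf s})]+O_{L^2}\big(R^{-aM/2}+(r/R)^M\big).
\end{equation}
The square-integrable variables $\xi_{\beta,\nu}$ depend on $\mathcal G_{e,R}$, but not on $\mathbf s$ or $Q$. The error is uniform for $Q$ of bounded degree with bounded coefficients.

\medskip\noindent\textbf{Step 4: finding an empty annulus.}
Put $\varrho=b^{1/(k+2)}$ and $r_j=\varrho^{j+1}$ for $0\le j\le k$. We take $L$ so large that $\varrho\ge16$. For $t\in I$ define a centre $e_j(t)$ and a core $C_j(t)$ as follows.
\begin{itemize}
\item If an endpoint $e\in\{0,b\}$ satisfies $|t-e|\le r_j$, put $e_j(t)=e$ and $C_j(t)=[e-2r_j,e+2r_j]$.
\item Otherwise put $e_j(t)=t$ and $C_j(t)=[t-r_j,t+r_j]\subset I$. We call this the interior case.
\end{itemize}
For $j<k$ let $D_j(t)=\{s:|s-e_j(t)|<r_{j+1}/2\}$. Then
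\[
C_j(t)\subset D_j(t)\subset[t-r_{j+1},t+r_{j+1}]\subset C_{j+1}(t).
\]
The $k$ annuli $D_j(t)\setminus C_j(t)$ are therefore disjoint, and at least one of them contains none of $s_1,\dots,s_{k'}$.

Partition the domain in \eqref{target} according to the first such index $j$, the set $A=\{l:s_l\in C_j(t)\}$, and the type of $e_j(t)$: left endpoint, right endpoint or interior. For fixed $t$, a piece of this partition is the product
\[
\Omega(t)\times\prod_{l\notin A}\big(I_l\setminus D_j(t)\big).
\]
Here $\Omega(t)$ is the set of $s_A\in\prod_{l\in A}(I_l\cap C_j(t))$ that have at least one coordinate in each annulus of index less than $j$.

Put $e=e_j(t)$ and $R=r_{j+1}/2$. Integrating out the variables $s_l$, $l\notin A$, gives the factor $\Xi'_e=\prod_{l\notin A}\int_{I_l\setminus D_j(t)}G(Y_s)\,ds$. It is $\mathcal G_{e,R}$-measurable and depends on $t$ only through $e$. Condition on $\mathcal G_{e,R}$ and apply \eqref{decouple} with
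\[
r=2r_j,\qquad\mathbf s=(t,s_A),\qquad Q(y)=g(y_0)\prod_{l\in A}G(y_l).
\]
By H\"older's inequality, the error contributes at most $KL^2b^k\varrho^{-aM/2}$ to \eqref{target}. Choose $M=M(H,P)$ so that this is $O(L^{-P-1})$.

\medskip\noindent\textbf{Step 5: the linear forms.}
The main terms are
\[
\int\E[\Xi\,\Xi'_e\,\xi_{\beta,\nu}]\;\ell^t(G,g)\,dt,\qquad
\ell^t(G,g)=\int_{\Omega(t)}(\mathbf s-e)^\nu\,\E[\partial^\beta Q(Y_{\mathbf s})]\,ds_A,
\]
where $t$ ranges over the points of the given type.

For an endpoint type, the first factor does not depend on $t$. So the term vanishes if the single form $\int\ell^t(G,g)\,dt$ does. In the interior case all earlier centres also equal $t$, and $\Omega(t)-t$ does not depend on $t$. By stationarity $\ell^t(G,g)$ does not depend on $t$ either, so again one form suffices.

Let $\ell_1,\ell_2,\dots$ be all the forms obtained in this way. They are indexed by $k'$, the cells $I_l$, the index $j$, the set $A$, the type, $\beta$ and $\nu$, so their number is bounded in terms of $k$ and $M$. They are linear in $g$ and polynomial of degree less than $k$ in $G$. They are defined in terms of $b$ and the law of $Y$ alone, so they are the same for every cell, block and test function. When they all vanish, \eqref{cell} holds. Take $J$ larger than their number and than $k$, adding zero forms if necessary.\qed

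\section{Proof of Lemma \ref{series}}\label{app:series}
We work in the field of formal series $\sum_\lambda b_\lambda s^{-\lambda}$ with complex coefficients and real exponents $\lambda$, only finitely many of which lie below any given bound. Every element has roots of all orders. A power series may be evaluated at any element whose exponents $\lambda$ are all positive. Write $\Phi=\chi^m$ and $\Phi'=\chi_1^m$, where $\chi,\chi_1$ are real convergent series that vanish at $0$ and have positive derivative there. Their compositional inverses are convergent.

\medskip\noindent\textbf{(i)} Suppose that $\Phi(\tilde\rho)$ is a finite sum. By the binomial series, its $m$-th root $\chi(\tilde\rho)$ converges absolutely for large $s$. Composing with the inverse of $\chi$ shows the same for $\tilde\rho$. This contradicts \eqref{rho}.

\medskip\noindent\textbf{(ii)} Taking $m$-th roots and comparing leading coefficients gives $\chi(\tilde\rho(s))=\chi_1(\tilde\rho(\tau s))$. So each of $\tilde\rho(s)$ and $\tilde\rho(\tau s)$ is a convergent function of the other.

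For a series $b$ with exponents in $\{qa+2l:q,l\in\mathbb Z_{\ge0}\}$, define
\[
\operatorname{type}(b)=\limsup_{\lambda\to\infty}\big(|b_\lambda|/\Gamma(\lambda+1)\big)^{1/\lambda}.
\]
By \eqref{rho}, the two series have types $1$ and $1/\tau$. It suffices to show that applying a convergent series to an element $b$ without constant term does not increase the type. This is a version of a classical principle \cite{Be}.

Let $\eta>\operatorname{type}(b)$. The number of exponents below $x$ grows polynomially in $x$, so the norm $\sum_\lambda|b_\lambda|\eta^{-\lambda}/\Gamma(\lambda+1)$ is finite. Since $\Gamma(\lambda+\mu+1)\ge\Gamma(\lambda+1)\Gamma(\mu+1)$, this norm defines a commutative Banach algebra. Each monomial $s^{-\lambda}$ with $\lambda>0$ has spectral radius zero in it. The spectral radius is a continuous seminorm, so $b$ has spectral radius zero too. Every convergent series in $b$ therefore converges in the algebra, and has type at most $\eta$.

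\medskip\noindent\textbf{(iii)} Suppose that the polynomial $\sum_pA_p(r)x^p$ is nonzero. By the Newton--Puiseux theorem \cite[Section 8.3]{BK}, there is an integer $q\ge1$ such that, with $r=w^q$, it splits into linear factors over the field of convergent Laurent series in $w$. Substituting $w=\tilde\rho^{1/q}$ embeds that field in ours. Hence $s=x_0(w)$ for one of the roots $x_0$.

This root must have a pole at $w=0$, say of order $l$. Then $1/x_0=\chi_0^l$ for a convergent series $\chi_0$ with a simple zero at the origin, and $\chi_0(w)$ is a constant multiple of $s^{-1/l}$. Inverting $\chi_0$ shows that $w$, and hence $\tilde\rho=w^q$, is a convergent series in $s^{-1/l}$. This contradicts \eqref{rho}.\qed

\section{The fOU covariance}\label{app:cov}
\begin{proof}[Proof of Lemma \ref{predict}]
\textbf{(i)} The representation $Y_t=\sigma\int_{-\infty}^te^{-(t-s)}dB^H_s$ gives
\[
\Gamma(2H+1)\rho(s)=\tfrac12\int e^{-|s-v|}|v|^{2H}dv-|s|^{2H}.
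\]
For $s$ near $s_0\ge1$, use a smooth cutoff at scale $s_0$ to split $|v|^{2H}$ into a part supported in $|v|\le s_0/2$ and a smooth part that vanishes for $|v|\le s_0/4$. The contribution of the first part and all its derivatives are exponentially small in $s_0$. For the second part, differentiate under the convolution and apply Taylor's formula, using $\frac12\int e^{-|u|}u^{2l}du=(2l)!$. This gives \eqref{rho} and its differentiated versions, with locally uniform remainders. In particular $|\rho^{(n)}(s)|\le K_n|s|^{-a-n}$ for $|s|\ge1$.

\medskip\noindent\textbf{(ii)} For $\phi\in C_c^\infty(\R)$, Fourier inversion and Cauchy--Schwarz give
\begin{equation}\label{CM}
|\mu(\phi)|\le\|\phi\|_*\|\mu(Y)\|_2,\qquad\|\phi\|_*^2=\frac1{4\pi^2}\int\frac{|\mathcal F\phi(\omega)|^2}{f(\omega)}\,d\omega .
\end{equation}
Suppose that $W\ge1$, that $\phi$ is supported in $[-2W,2W]$, and that $|\phi^{(l)}|\le W^{-l}$ for $0\le l\le3$. Then $|\mathcal F\phi(\omega)|\le KW(1+W|\omega|)^{-3}$, and so
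\begin{equation}\label{scaling}
\|\phi\|_*\le KW^{a/2}.
\end{equation}
Take a smooth $\chi$ supported in $\{1/2\le|v|\le2\}$ with $\sum_{l\ge0}\chi(2^{-l}v)=1$ for $|v|\ge1$. Then $(\rho*\mu)^{(n)}(s)=\sum_l\mu(\phi_l)$, where $\phi_l(v)=\rho^{(n)}(s-v)\chi(v/(2^lR))$. By (i) and \eqref{scaling}, $\|\phi_l\|_*\le K(2^lR)^{-a/2-n}$. Summing over $l$ proves (ii).

\medskip\noindent\textbf{(iii)} First let $d=1$, let $\mu$ be as in (ii), and let $\mu'$ be supported in $[-W,W]$. Take a smooth $\chi_0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Then $\Cov(\mu'(Y),\mu(Y))=\mu'(\phi)$ with $\phi=\chi_0(\cdot/W)\,(\rho*\mu)$. By (ii) and \eqref{scaling}, $\|\phi\|_*\le K(W/R)^{a/2}\|\mu(Y)\|_2$. Now \eqref{CM} gives the claim for linear functionals. It extends to $d$ independent components by Cauchy--Schwarz, and to all functionals by (G1).
\end{proof}

\end{document}
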